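# Weak Noise and Widely Dispersed Learning Rates Make Reactive Learners Cooperate from Every Initial State When Errors Are Rare

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Simulations by Wolfe and Plotkin suggest that selfish gradient learners can sustain cooperation in the iterated prisoner's dilemma if their learning rates vary, or if their updates are noisy. We prove a global result that combines the two ingredients. Agents play the repeated donation game, with benefit $b$ and cost $c$, using reactive strategies with error rate $\varepsilon$. They learn by continuous-time gradient ascent with noise at a common small temperature $T$. Suppose that $\varepsilon$ is at most a fixed fraction, less than one, of $\varepsilon_*=(T/c)\log\log(1/T)$. Then, for every $b>c$, a population whose learning rates span sufficiently many scales cooperates in nearly all rounds, on average over any sufficiently long time window. This holds from every initial state, including universal defection. Under the same conditions on noise and errors, every stationary state of an infinite population is nearly fully cooperative, whatever the learning rates. The threshold is sharp. If $\varepsilon$ is small but exceeds $\varepsilon_*$ by a fixed factor, an infinite population has a defecting stationary state for every distribution of learning rates.

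## I. Introduction

Repetition makes cooperation an equilibrium of the prisoner's dilemma, but defection and many intermediate outcomes remain equilibria too [1]. A theory of learning must say which of them a population reaches. Reactive strategies, which respond only to the co-player's last move, are the classical setting for this question. In a homogeneous population that follows its payoff gradient, the answer depends on where the population starts [2]. Under imitation with rare mutations, cooperation repeatedly rises and collapses [3].

There is evidence that diverse populations do better. Tkadlec, Hilbe & Nowak [4] found that frequent mutation promotes cooperation even when its benefit is small. Nowak [5] reports high cooperation in simulations with cost-to-benefit ratios very close to one. Efficiency can also be derived from static stability criteria on richer strategy spaces [6], although such criteria do not show that a learning process finds the efficient outcome.

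The closest work is that of Wolfe & Plotkin [7], who study agents that simultaneously perform gradient ascent against the whole population. In their simulations, a common learning rate leads to always-defect (ALLD), whereas variable rates lead toward generous tit-for-tat (GTFT). Adding noise to the updates also produces cooperation. Their theorems concern two edges of the strategy space and populations concentrated at a single strategy. They leave open whether cooperation can be proved to emerge and persist in the full dynamics.

We prove that it does, when weak noise is combined with widely dispersed learning rates and errors are rare enough. The result covers every benefit-to-cost ratio above one and every initial state. We also determine how much noise is needed, including the leading constant. The main step is a selection theorem for the game itself: every noisy equilibrium is nearly fully cooperative, even if the agents' behavior is correlated through a fluctuating population state.

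Several tools come from earlier work. Anderson, Goeree & Holt [8] showed that the steady states of noisy gradient learning are logit equilibria [9]. Our equilibrium notion is a logit version of the exchangeable equilibrium of Stein, Ozdaglar & Parrilo [10]. To connect it to learning, we adapt two known ideas: calibrated forecasts lead to correlated equilibrium [11], and a bounded signal is predictable at most time scales [12, 13]. The selection theorem, its threshold, and the resulting global theorem are, to our knowledge, new.

## II. Model

### A. The donation game with reactive strategies

In each round, a cooperating player pays $c>0$ and gives the co-player $b>c$. A strategy $z=(p,q)$ cooperates with probability $p$ after the co-player cooperates, and with probability $q$ otherwise. As in [7], errors confine strategies to $X=[\varepsilon,1-\varepsilon]^2$. We write $r=p-q$, and a tilde marks the co-player's quantities. The long-run cooperation rate and payoff of $z$ against $\tilde z$ are

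$$x(z,\tilde z)=\frac{q+r\tilde q}{1-r\tilde r},\qquad \pi(z,\tilde z)=b\,x(\tilde z,z)-c\,x(z,\tilde z).$$

For a distribution $\mu$ of strategies, let

$$\Pi_\mu(z)=\int\pi(z,\tilde z)\,d\mu(\tilde z),\qquad \bar x(\mu)=\iint x\,d\mu\,d\mu .$$

The mean payoff is $(b-c)\bar x(\mu)$, so $\bar x=1$ is socially optimal. We name four points of the closed unit square: ALLD $=(0,0)$, ALLC $=(1,1)$, TFT $=(1,0)$, and GTFT $=(1,1-c/b)$.

### B. Noisy gradient ascent in a population

Agent $i$ has a fixed learning rate $\eta_i>0$. Its strategy follows

$$dZ_i=\eta_i\nabla\Pi_{\mu_t}(Z_i)\,dt+\sqrt{2\eta_iT}\,dW_i,\tag{1}$$

with normal reflection at the boundary of $X$. The $W_i$ are independent planar Brownian motions, and $T>0$ is the *temperature*. All agents thus run the same noisy rule, each at its own speed. Equation (1) is the continuous-time form of the noisy update simulated in [7], with noise variance proportional to the learning rate.

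In a finite population, $\mu_t$ is the empirical distribution of strategies, with self-play included. In an infinite population, $\mu_t$ is the law of a randomly chosen agent's strategy. Learning rates are bounded above, and bounded below by some $\eta_{\min}>0$. Initial strategies are arbitrary and may be correlated with learning rates.

Both models have unique solutions by Picard iteration. Indeed, $\nabla\pi$ is Lipschitz on $X\times X$, and reflection in an interval is a Lipschitz map of paths in the uniform norm [14].

### C. Dispersion of learning rates

A population is *$\delta$-dispersed* if no interval $[\eta,2\eta]$ contains the learning rates of more than a fraction $\delta$ of the agents. A log-uniform distribution over a wide enough range has this property. No gaps between rates are required.

## III. Results

The outcome depends on how the error rate compares with

$$\varepsilon_*(T)=\frac Tc\,\log\log\frac1T .$$

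### A. Cooperation from every initial state

**Theorem 1.** *Fix $b>c>0$ and $\theta,\zeta\in(0,1)$. There is $T_0>0$ such that the following hold whenever $0<T<T_0$ and $0<\varepsilon\le(1-\theta)\varepsilon_*(T)$.*

*(a) There is $\delta>0$, depending also on $T$ and $\varepsilon$, such that every $\delta$-dispersed population, finite or infinite, satisfies*

$$\frac1\tau\int_s^{s+\tau}\mathbb E\,\bar x(\mu_t)\,dt\ \ge\ 1-\zeta$$

*for every initial state, every $s\ge0$, and every $\tau\ge1/(\delta^2\eta_{\min})$.*

*(b) In an infinite population with any distribution of learning rates, if $\mu_t$ converges weakly to $\mu$, then $\bar x(\mu)\ge1-\zeta$. In particular, this bound holds in every stationary state.*

Part (a) gives both emergence and persistence. It applies to a population that starts at ALLD, and it applies again after a shock of any size. Part (b) includes uniform learning rates. Section S1 of the Supplemental Material derives Theorem 1 from the selection theorem that follows.

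### B. Selection of the cooperative equilibrium

The *logit response* to a distribution $\beta$ is the probability density $\gamma_\beta\propto\exp(\Pi_\beta/T)$ on $X$. A *logit exchangeable equilibrium* is a random triple $(Z,\beta,\mu)$, consisting of an agent's strategy, its belief, and the population state, such that:

- **(E1)** given $\mu$, the strategy $Z$ has law $\mu$;
- **(E2)** $\mathbb E[\mu\mid Z,\beta]=\beta$;
- **(E3)** given $\beta$, the strategy $Z$ has law $\gamma_\beta$.

An ordinary logit equilibrium is the special case in which $\beta=\mu=\gamma_\mu$ is deterministic.

The learners in (1) hold no explicit beliefs. However, an agent averages over changes that are much faster than its own learning, and it equilibrates to changes that are much slower. When rates are dispersed, few agents face appreciable change at their own speed. Time averages therefore satisfy (E1)–(E3) approximately, with $\beta$ a running average of past population states.

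**Theorem 2.** *Fix $b>c>0$ and $\theta,\zeta\in(0,1)$. For all sufficiently small $T$ and all $0<\varepsilon\le(1-\theta)\varepsilon_*(T)$, every logit exchangeable equilibrium has $\mathbb E\,\bar x(\mu)\ge1-\zeta$.*

The proof is in Secs. S2–S4. To see informally why defection fails, consider a population near ALLD. Noise keeps $q-\varepsilon$ of order $T$. Raising $p$ costs only about $c\varepsilon$ per unit, so agents near TFT have relative density about $e^{-c\varepsilon/T}$.

Agents at distance $d$ from TFT amplify one another's rare acts of forgiveness by a factor $1/d$, and their number is proportional to $d$. Each dyadic range of $d$ therefore adds about the same amount to the payoff of being near TFT. There are of order $\log(1/T)$ such ranges. The effect reinforces itself once $e^{-c\varepsilon/T}\log(1/T)$ is large, which gives the threshold $\varepsilon_*$. The surplus $b-c$ enters only as a prefactor.

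The proof must also exclude states in which a few exploitable agents make defection profitable for the rest. It does so through an exact identity that bounds the density of strategies on the two edges farthest from TFT.

### C. Sharpness of the threshold

**Theorem 3.** *Fix $b>c>0$ and $\theta,\zeta\in(0,1)$. For all sufficiently small $T$ and $\varepsilon$ with $\varepsilon\ge(1+\theta)\varepsilon_*(T)$, there is a logit equilibrium $\mu$ with $\bar x(\mu)\le\zeta$. An infinite population whose strategies are drawn from $\mu$, independently of its learning rates, remains at $\mu$ forever.*

The proof is in Sec. S5. Beyond the threshold, no distribution of learning rates guarantees cooperation in an infinite population. For small $\varepsilon$, the critical temperature is asymptotic to $c\varepsilon/\log\log(1/\varepsilon)$.

## IV. Discussion

Without noise, ALLD is a rest point whatever the learning rates, and cooperation must draw on reciprocity that was present initially [7]. Noise supplies that reciprocity continually. When errors are rare, a temperature of smaller order than the error rate removes every equilibrium that is appreciably inefficient. Dispersed learning rates then ensure that cycles or other persistent motion cannot substantially lower the time average.

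The results are asymptotic. The constants $T_0$ and $\delta$ come from compactness arguments, and we expect them to be very small, especially when $b$ is close to $c$. We make no claim about the numerical parameters used in [7]. The proofs assume continuous time, a common temperature, and donation-game payoffs. They control the cooperation rate, and they do not show that strategies converge, to GTFT or to anything else.

It remains open whether dispersion is needed in Theorem 1(a). By part (b), an infinite population with a common learning rate could fail to cooperate only by never settling. It is also open whether Theorem 2 extends to memory-one strategies.

---

# Supplemental Material

## S1. Proof of Theorem 1, given Theorem 2

In this section $T$ and $\varepsilon$ are fixed. Write $\mathcal L_\beta h=\nabla\Pi_\beta\cdot\nabla h+T\Delta h$. Reflecting $X$ across its sides produces a torus made of four copies of $X$. A *cosine polynomial* is a trigonometric polynomial on this torus that is even under the reflections. Its normal derivative vanishes on $\partial X$.

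**Lemma S1.** *If a probability measure $\rho$ on $X$ satisfies $\int\mathcal L_\beta h\,d\rho=0$ for all cosine polynomials $h$, then $\rho=\gamma_\beta$.*

*Proof.* Take a continuous $g$ with $\int g\,\gamma_\beta=0$, and extend $g$ and $\Pi_\beta$ evenly to the torus. By the Lax–Milgram theorem, the equation $T\operatorname{div}(\gamma_\beta\nabla h)=g\gamma_\beta$ has a unique mean-zero solution $h\in H^1$. By uniqueness, $h$ is even.

We have $T\Delta h=g-\nabla\Pi_\beta\cdot\nabla h$, with $\nabla\Pi_\beta$ bounded. Elliptic regularity gives $h\in H^2$, and then $h\in W^{2,4}\subset C^1$. Thus $\Delta h$ is the even extension of a continuous function on $X$. The Fejér means $h_j$ of $h$ are cosine polynomials, and $\mathcal L_\beta h_j\to g$ uniformly on $X$. Hence $\int g\,d\rho=0$. $\square$

**Part (b).** Let $Z_t$ and $\eta$ belong to a randomly chosen agent. For a cosine polynomial $h$, Itô's formula gives

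$$\frac d{dt}\,\mathbb E\big[h(Z_t)/\eta\big]=\int\mathcal L_{\mu_t}h\,d\mu_t\longrightarrow\int\mathcal L_\mu h\,d\mu .$$

The function being differentiated is bounded, so the limit is zero. Lemma S1 gives $\mu=\gamma_\mu$, and Theorem 2 applies.

**Part (a).** Choose $T_0$ from Theorem 2, with $\zeta/2$ in place of $\zeta$. Suppose that no $\delta$ works, and take a sequence of counterexamples with $\delta\to0$. By allowing random initial states we may assume $s=0$. Let $\overline{\mathbb E}$ denote expectation averaged over $t\in[0,\tau]$.

Choose an agent at random, with strategy $Z_t$ and rate $\eta$. In both models, $\eta$ is independent of the path $(\mu_t)$. Define

$$\mu_t^\lambda=e^{-\lambda t}\mu_0+\int_0^t\lambda e^{-\lambda(t-u)}\mu_u\,du,\qquad \beta_t=\mu_t^{\delta\eta}.$$

For $t$ uniform on $[0,\tau]$, the triple $(Z_t,\beta_t,\mu_t)$ takes values in a compact metric space. Along a subsequence it converges in law to some $(Z,\beta,\mu)$. Property (E1) holds before the limit and passes to it, and $\mathbb E\,\bar x(\mu)\le1-\zeta$. We verify (E2) and (E3), which will contradict Theorem 2.

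**Step 1: fast and slow averages agree.** Let $\psi$ be continuous with $|\psi|\le1$. Put $g_t=\int\psi\,d\mu_t$ and $g_t^\lambda=\int\psi\,d\mu_t^\lambda$. In $g^{\eta/\delta}-g^{\delta\eta}$, the terms containing $\mu_0$ have mean square $O(\delta)$, because $\eta\tau\ge\delta^{-2}$. The remainder is obtained from $g\mathbf 1_{[0,\tau]}$ by the Fourier multiplier

$$\frac1{1+i\delta\omega/\eta}-\frac1{1+i\omega/(\delta\eta)} .$$

Its modulus is at most $2$, and it is at most $2\delta$ unless $\delta^2|\omega|\le\eta\le\delta^{-2}|\omega|$. For each $\omega$, this exceptional event has probability at most $\delta(4\log_2(1/\delta)+1)$. Plancherel's theorem and the independence of $\eta$ and $g$ give

$$\overline{\mathbb E}\,\big|g_t^{\eta/\delta}-g_t^{\delta\eta}\big|^2\to0 .$$

**Step 2: property (E2).** Let $\phi(z,\beta)$ be a smooth function of $z$ and of finitely many integrals $\int\psi_j\,d\beta$. Put $\phi_t=\phi(Z_t,\beta_t)$. By (1) and the Lipschitz property of reflection,

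$$\mathbb E\big[\,|\phi_{t+u}-\phi_t|\ \big|\ \eta\,\big]\le C(\eta u+\sqrt{\eta u}).$$

With $\lambda=\eta/\delta$, Fubini's theorem gives

$$\int_0^\tau\phi_tg_t^\lambda\,dt=\int_0^\tau g_t\int_0^{\tau-t}\lambda e^{-\lambda u}\phi_{t+u}\,du\,dt+O(1/\lambda).$$

Hence $\overline{\mathbb E}[\phi_t(g_t^{\eta/\delta}-g_t)]=O(\sqrt\delta)$. By Step 1, the limit satisfies $\mathbb E[\phi(Z,\beta)\int\psi\,d(\mu-\beta)]=0$. Such $\phi$ are dense among continuous functions, so (E2) follows.

**Step 3: property (E3).** Let $\chi(\beta)$ be a smooth function of finitely many such integrals, and let $h$ be a cosine polynomial. Apply Itô's formula to $\chi(\beta_t)h(Z_t)$, and divide by $\eta\tau$. Since $\chi(\beta_t)$ changes at rate $O(\delta\eta)$, we obtain

$$\overline{\mathbb E}\big[\chi(\beta_t)\,\mathcal L_{\mu_t}h(Z_t)\big]=O(\delta).$$

Pass to the limit, and use (E2) to replace $\mu$ by $\beta$. This gives $\mathbb E[\chi(\beta)\mathcal L_\beta h(Z)]=0$. The cosine polynomials have a countable basis, so Lemma S1 applies almost surely to the law of $Z$ given $\beta$. This proves (E3). $\square$

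## S2. The shape of a logit response

Dividing payoffs and temperature by $b$ leaves logit responses unchanged. It alters $\varepsilon_*$ by a factor $1+o(1)$, which we absorb into $\theta$. From now on $b=1$, and we write

$$\alpha=c,\quad f=r-\alpha,\quad a=1-p,\quad K=\frac1{1-r\tilde r},\quad L=1-2\varepsilon,\quad \ell=\log\log\frac1T .$$

We also write $v^-=\max(-v,0)$. Both $T$ and $\varepsilon$ are small. Constants $C$ may change from line to line, but they do not depend on $T$, $\varepsilon$, or the belief. The *left* and *right* edges are those of minimal and maximal $p$. The *bottom* and *top* edges are those of minimal and maximal $q$.

Since $x(\tilde z,z)=\tilde q+\tilde r\,x(z,\tilde z)$, we have $\pi=\tilde q+\tilde f\,x(z,\tilde z)$. Differentiating,

$$\partial_p\pi=\tilde f(\tilde q+\tilde rq)K^2,\qquad \partial_q\pi=\tilde f(\tilde a+\tilde ra)K^2=\tilde f\,\big(1-x(\tilde z,z)\big)K.\tag{S1}$$

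The two derivatives sum to $\tilde fK$. In the area-preserving coordinates $(r,q)$,

$$\Pi_\beta=\text{const}+qA(r)+U(r),\qquad A(r)=\int\tilde fK\,d\beta,\quad U(r)=r\int\tilde f\tilde qK\,d\beta.\tag{S2}$$

For $r\ge0$ we have $A(r)\ge-C$, because $K\le1/(1-\alpha)$ whenever $\tilde f<0$.

Let $m(r)$ be the density of $r$ under $\gamma_\beta$. For $0\le r\le L$, let $k(r)=T\gamma_\beta(r+\varepsilon,\varepsilon)$ be the rescaled density on the bottom edge. Then $m(r)=k(r)\,T^{-1}\int_0^{L-r}e^{uA(r)/T}du$. Using $(1-e^{-v})/v\ge1/(1+v)$ for $v>0$, we get

$$k\le m\Big(A^-+\frac T{L-r}\Big),\qquad\text{and}\qquad m\le\frac k{|A|}\ \text{ where }A<0.\tag{S3}$$

Finally, put $R(r,\tilde r)=(1-\alpha r)K$. By (S1),

$$w(r):=(1-\alpha r)^2(\log k)'(r)=\frac1T\int\tilde f\,(\tilde q+\varepsilon\tilde r)\,R(r,\tilde r)^2\,d\beta.\tag{S4}$$

Here $\partial_rR=\tilde fK^2$ and $\tilde q+\varepsilon\tilde r\ge\varepsilon(1+\tilde r)>0$. Therefore **each co-player's contribution to $w$ is nondecreasing in $r$**. This is a variant of the monotonicity used in [7, Sec. S3].

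## S3. Four lemmas

Given a triple $(Z,\beta,\mu)$, draw a co-player $\tilde Z$ from $\mu$, conditionally independently of $(Z,\beta)$. By (E1), $Z$ and $\tilde Z$ are independent with law $\mu$, given $\mu$. By (E2), $\tilde Z$ has law $\beta$, given $(Z,\beta)$. Inside expectations, $r$ and $f$ are evaluated at $Z$.

### S3.1 Agents expect to meet their own kind

**Lemma S2.** *Assume (E1) and (E2). If $B$ is a Borel set and $0\le\phi(Z,\beta)\le\mathbf 1_B(Z)$, then $\mathbb E[\phi\,\beta(B)]\ge(\mathbb E\phi)^2$. In particular, $\mathbb P(Z\in B,\ \beta(B)=0)=0$.*

*Proof.* By (E2), the left side equals $\mathbb E[\phi\,\mu(B)]$. By (E1), $\mu(B)\ge\mathbb E[\phi\mid\mu]$. The left side is thus at least $\mathbb E\big[\mathbb E[\phi\mid\mu]^2\big]\ge(\mathbb E\phi)^2$. For the last claim, let $\phi$ be the indicator of the stated event. $\square$

### S3.2 The edges farthest from TFT

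A homogeneous population following its gradient moves on circles centered at TFT [2]. The next lemma rests on a counterpart of this fact for heterogeneous populations.

In a logit exchangeable equilibrium, let $\rho=\mathbb E\gamma_\beta$ be the density of $Z$. Let $J$ be the integral of $|f|\rho$ along the left and top edges. On these edges $f\le-\alpha$.

**Lemma S3.** *Put $M=\mathbb E[f^-A^-(r)\mathbf 1_{r\ge0}]$ and $H=\mathbb E\big[(\int f\,d\mu)^2\big]$. Then*

$$(1-2\varepsilon)J\le C+\frac\varepsilon T\,(2M-H).$$

*In particular, $TJ\le C(T+\varepsilon)$.*

*Proof.* For a smooth vector field $V$, properties (E2) and (E3) and the divergence theorem give

$$\frac1T\,\mathbb E\big[V(Z)\cdot\nabla\pi(Z,\tilde Z)\big]=\int_XV\cdot\nabla\rho=\int_{\partial X}(V\cdot n)\rho-\mathbb E\operatorname{div}V,$$

where $n$ is the outward normal. Let $I_R$ and $I_B$ be the integrals of $f\rho$ along the right and bottom edges.

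First take $V=f\cdot(-a,q)$ in the coordinates $(p,q)$. By (S1),

$$V\cdot\nabla\pi=f\tilde f\,(q\tilde a-a\tilde q)K^2 .$$

This is antisymmetric in the two players, so its expectation is zero. Since $\operatorname{div}V=2f-(1-r)$, we obtain

$$(1-\varepsilon)J+\varepsilon(I_R+I_B)=\mathbb E[1-r-2f]\le6.\tag{S5}$$

Next take $V=f\cdot(1,1)$. Its divergence is zero, and $V\cdot\nabla\pi=f\tilde fK$. Expanding the kernel in a power series, as in [7, Sec. S4], gives

$$I_R-I_B+J\ \ge\ \frac1T\,\mathbb E[f\tilde fK]=\frac1T\,\mathbb E\sum_{j\ge0}\Big(\int fr^j\,d\mu\Big)^2\ \ge\ \frac HT .$$

Substituting into (S5) yields $(1-2\varepsilon)J\le6-2\varepsilon I_B-\varepsilon H/T$. By (S3),

$$-TI_B\le\mathbb E\int_0^\alpha(\alpha-r)k(r)\,dr\le M+CT .$$

This proves the inequality. The last claim follows because $M\le C$. $\square$

### S3.3 Instability of the bottom edge

**Lemma S4.** *Fix $k_0>0$ and $r_1,\kappa_1\in(0,1)$. Let $\mathcal G$ be the closed set of beliefs for which some $r_0\in[0,r_1]$ satisfies*

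$$k(r_0)\ge k_0,\qquad(\log k)'\ge-\kappa_1\ell\ \text{ on }[r_0,L].$$

*Along any sequence of logit exchangeable equilibria with $T\to0$ and $\varepsilon=O(T\ell)$, we have $\mathbb P(\beta\in\mathcal G)\to0$.*

*Proof.* For $\sqrt T\le d\le1/\ell$, define

$$B_d=\{d/2\le1-r\le d,\quad \varepsilon+T\le q\le\varepsilon+2T\}.$$

For small $T$, this set lies in $X$ and has area $dT/2$. A co-player in $B_d$ satisfies

$$\tilde f\ge\frac{1-\alpha}2,\qquad\tilde q+\varepsilon\tilde r\ge T,\qquad R(1-d,\tilde r)\ge\frac{1-\alpha}{2d},\qquad R(r_1,\tilde r)\le\frac1{1-r_1}.$$

Let $\beta\in\mathcal G$, so that $w(r_1)\ge-\ell$. Every co-player contributes nonnegatively to $w(1-d)-w(r_1)$. Keeping only those in $B_d$, we find

$$(\log k)'(1-d)\ge-C_1\ell+\frac{\beta(B_d)}{Cd^2},\qquad C_1=(1-\alpha)^{-2}.$$

Define $y(d)=\mathbf 1_{\mathcal G}(\beta)\,k(1-d)\,e^{-C_1\ell d}$. By the definition of $\mathcal G$, this function is nonincreasing on $[2\varepsilon,1-r_1]$. On $[\sqrt T,1/\ell]$ it satisfies

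$$y'(d)\le-\frac{y(d)\,\beta(B_d)}{Cd^2}.\tag{S6}$$

Throughout $B_d$ we have $k(r)\ge y(d)$ and $A(r)\ge-C$. Hence $\gamma_\beta(B_d)\ge d\,y(d)/C_2$ for a constant $C_2$. We may therefore apply Lemma S2 to

$$\phi=\mathbf 1_{B_d}(Z)\,\frac{d\,y(d)}{C_2\,\gamma_\beta(B_d)} .$$

Write $\bar y=\mathbb Ey$. By (E3), the lemma gives $\mathbb E[y(d)\beta(B_d)]\ge d\,\bar y(d)^2/C_2$. Taking expectations in (S6),

$$\bar y'(d)\le-\frac{\bar y(d)^2}{Cd}.$$

If $\bar y(1/\ell)>0$, integrating $(1/\bar y)'\ge1/(Cd)$ over $[\sqrt T,1/\ell]$ gives

$$\bar y(1/\ell)\le\frac C{\log(1/T)}=Ce^{-\ell}.$$

On the other hand, the definition of $\mathcal G$ gives $\bar y(1/\ell)\ge k_0e^{-C_1}e^{-\kappa_1\ell}\,\mathbb P(\beta\in\mathcal G)$. Thus $\mathbb P(\beta\in\mathcal G)\le Ce^{-(1-\kappa_1)\ell}\to0$. $\square$

### S3.4 Limits of logit responses

Let $Y=\{z\in[0,1]^2:|r|<1\}$. The payoff is jointly continuous on $Y\times[0,1]^2$. Let $\Sigma=\{f=0\}$ be the segment of equalizer strategies, against which all strategies earn the same payoff.

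We use Laplace's principle in the following form. Suppose that $\varepsilon_n\to0$, that $t_n\to\infty$, and that continuous functions $\Phi_n$ converge to $\Phi$ locally uniformly on $Y$. Suppose also that the densities proportional to $e^{t_n\Phi_n}$ on $[\varepsilon_n,1-\varepsilon_n]^2$ converge weakly to $\gamma$. Then the restriction of $\gamma$ to $Y$ is carried by the maximizers of $\Phi$ on $Y$. To see this, compare the masses of small neighborhoods of two points at which $\Phi$ differs.

**Lemma S5.** *(i) If a distribution $\beta$ on $[0,1]^2$ is not carried by $\Sigma$, then $A(r)\ne0$ at every maximizer of $\Pi_\beta$ on $Y$.*

*(ii) If $T_n,\varepsilon_n\to0$, the beliefs $\beta_n$ are arbitrary, and $\gamma_{\beta_n}\to\gamma$ weakly, then $\gamma(\Sigma\setminus\{\mathrm{GTFT}\})=0$.*

*Proof.* Associate with $\beta$ the data $F=\int\tilde f\,d\beta$, $F_1=\int\tilde f\tilde q\,d\beta$, and $\nu=\tilde f^2\beta$. Since $R=1+r\tilde fK$,

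$$(1-\alpha r)A=F+r\int K\,d\nu,\qquad(1-\alpha r)U=rF_1+r^2\int\tilde qK\,d\nu.\tag{S7}$$

We prove (i) for the function $qA+U$ defined by (S7) from any nonzero data with $\nu\ge0$.

Suppose that $A(r)=0$ at a maximizer. Then the whole segment with this value of $r$ consists of maximizers. At its interior points $qA'(r)+U'(r)=0$, so $A'(r)=U'(r)=0$. Differentiating the first formula in (S7) gives $\int K^2d\nu=0$, so $\nu=0$. Now $A(r)=0$ gives $F=0$, and $U'(r)=0$ gives $F_1=0$. This is a contradiction.

For (ii), let $\lambda_n=|F|+|F_1|+\nu([0,1]^2)$ be computed from $\beta_n$. If $\lambda_n/T_n$ is bounded along a subsequence, those logit responses have uniformly bounded densities near $\Sigma$. Then $\gamma(\Sigma)=0$.

Otherwise $\lambda_n/T_n\to\infty$. Along a subsequence, the data divided by $\lambda_n$ converge to nonzero data, which define functions $\hat A$ and $\hat U$. By Laplace's principle, the restriction of $\gamma$ to $Y$ is carried by the maximizers of $q\hat A+\hat U$. If $\hat A(\alpha)=0$, none of them lies on $\Sigma$, by the argument for (i). If $\hat A(\alpha)>0$, the only possible one on $\Sigma$ is GTFT.

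If $\hat A(\alpha)<0$, then (S3) gives $k_n/C\le\lambda_nm_n\le Ck_n$ on a fixed interval centered at $\alpha$. Let $r$ lie in its middle third. Since $w_n$ is nondecreasing, $k_n(r)$ is at most the minimum of $k_n$ over one of the two outer thirds. As $\int m_n\le1$, this gives $m_n(r)\le C$. Hence $\gamma(\Sigma)=0$. $\square$

## S4. Proof of Theorem 2

**Step 0: passage to a limit.** Take any sequence of equilibria with $T\to0$ and $\varepsilon\le(1-\theta)\varepsilon_*(T)$. It suffices to find a subsequence along which $\mathbb E\,\bar x(\mu_n)\to1$. We may assume that

$$\frac{\alpha\varepsilon}{T\ell}\to\kappa\in[0,1).$$

Write $\gamma_n=\gamma_{\beta_n}$. By compactness and Skorokhod's representation theorem, we may also assume that

$$(Z_n,\tilde Z_n,\beta_n,\mu_n,\gamma_n)\to(Z,\tilde Z,\beta,\mu,\gamma)\quad\text{almost surely},$$

with all strategies and measures on $[0,1]^2$. A subscript $n$ marks quantities computed before the limit.

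Properties (E1) and (E2), and the conditional law of $\tilde Z$, pass to the limit by testing against continuous functions. In the same way, $Z$ has law $\gamma$ given $(\beta,\gamma)$. By Laplace's principle, $Z$ maximizes $\Pi_\beta$ on $Y$, almost surely on the event $Z\in Y$.

**Step 1: only the right and bottom edges carry mass.** For $r<0$, the segment of constant $r$ joins the left edge to the top edge. By (S2), $m_n(r)A_n(r)$ equals $T$ times the difference between the values of $\gamma_n$ at its two ends. Lemma S3 therefore gives

$$\mathbb E\big[|A_n(r_n)|\,\mathbf 1_{r_n<0}\big]\le TJ_n/\alpha\to0.\tag{S8}$$

Let $B=\{r<-1+\sigma\}$, for small $\sigma>0$. On $B$ we have $A_n(r)\le1-\alpha\beta_n(B)/(2\sigma)$. By Lemma S2 and (S8),

$$\mathbb P(Z_n\in B)^2\le\mathbb E[\mathbf 1_B(Z_n)\beta_n(B)]\le2\sigma/\alpha+o(1).$$

Since $B$ is open and $\sigma$ is arbitrary, $r(Z)>-1$ almost surely.

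If $\beta$ is carried by $\Sigma$, then $Z\in\Sigma$ by Lemma S2, and so $Z=\mathrm{GTFT}$ by Lemma S5(ii). Otherwise, either $Z=\mathrm{TFT}$, or $Z\in Y$ and $A(r)\ne0$ by Lemma S5(i). In the latter case, Fatou's lemma and (S8) exclude $r<0$. Moreover, by (S2), $Z$ lies at the end of its segment selected by the sign of $A(r)$.

Thus, almost surely, either $Z$ lies on the right edge, or it lies on the bottom edge with $r<1$ and $A(r)<0$.

**Step 2: the interior of the bottom edge carries no mass.** Suppose that it does. Then there are constants $0<r_*<r_1<1$ and $\sigma>0$ such that, with positive probability,

$$\gamma(r_*<r<r_1)>\sigma\qquad\text{and}\qquad A<-\sigma\ \text{ on }[r_*,r_1].$$

On this event, the same inequalities hold for $\gamma_n$ and $A_n$ for all large $n$. By (S3), there is $r_0\in[r_*,r_1]$ with $k_n(r_0)\ge\sigma^2$, and also $\int_0^{r_1}k_n\le C$.

If $w_n(r_0)=-v<0$, then $(\log k_n)'\le-v$ on $[0,r_0]$. This forces $\sigma^2(e^{vr_*}-1)/v\le C$, so $v$ is bounded. By the monotonicity of $w_n$, it follows that $(\log k_n)'\ge-C$ on $[r_0,L]$.

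On an event of positive probability, therefore, $\beta_n\in\mathcal G$ for all large $n$, with $k_0=\sigma^2$ and $\kappa_1=1/2$. This contradicts Lemma S4.

**Step 3: ALLD carries no mass.** Suppose that $P=\mathbb P(Z=\mathrm{ALLD})>0$. By Steps 1 and 2, the law of $\tilde Z$ is carried by ALLD and the right edge. The same is then true of $\beta$, almost surely.

*Defectors meet only defectors.* At a point of the right edge other than TFT, (S1) gives $\partial_q\Pi_\beta=-\alpha\beta(\mathrm{ALLD})$. Such a point can be a maximizer only if $\beta(\mathrm{ALLD})=0$. By the symmetry of $(Z,\tilde Z)$, on the event $Z=\mathrm{ALLD}$ the belief is therefore carried by ALLD and TFT. On that event, for every small $u>0$,

$$0\ge\Pi_\beta(1,u)-\Pi_\beta(0,0)=(1-\alpha)\beta(\mathrm{TFT})-\alpha u\,\beta(\mathrm{ALLD}).$$

So $\beta$ is the point mass at ALLD.

Let $\Omega_0$ be the event that $\beta$ is this point mass. On $\Omega_0$, (E2) gives $\mu=\beta$, and then (E1) gives $Z=\mathrm{ALLD}$. Thus $\mathbb P(\Omega_0)=P$, and $\gamma$ is also the point mass at ALLD on $\Omega_0$.

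*The density at the corner is limited.* The integrand of $M_n$ in Lemma S3 is bounded. On $\Omega_0$, its upper limit is at most $\alpha^2$. Off $\Omega_0$ it tends to zero, since there either $Z=\mathrm{TFT}$ or $A(r)\ge0$. Also $\liminf H_n\ge\alpha^2P$. Lemma S3 now gives

$$J_n\le(\alpha\kappa P+o(1))\,\ell .$$

Let $j_n$ be $\alpha$ times the integral of $\gamma_n$ along the left edge, so that $\mathbb Ej_n\le J_n$. Fix $\sigma\in(0,1/4)$ small enough that

$$\kappa_1:=\kappa+\frac{6\sigma}{(1-\alpha)^2}<1 .$$

On $\Omega_0$, we have $\partial_q\Pi_{\beta_n}\to-\alpha$ uniformly on $[0,1/2]^2$, and $\gamma_n$ concentrates at ALLD. Integrating $\gamma_n$ in $q$ at fixed $p$ gives

$$j_n\ge(1-o(1))\,k_n(0),\qquad\int_0^\sigma k_n\ge\alpha-o(1).\tag{S9}$$

By Markov's inequality,

$$\mathbb P\big(j_n>\alpha(\kappa+\sigma)\ell\big)\le\frac{\kappa P}{\kappa+\sigma}+o(1).$$

Using Egorov's theorem as well, we obtain events $\Omega_n\subset\Omega_0$ with $\liminf\mathbb P(\Omega_n)>0$ on which the convergence of $\beta_n$ and $\gamma_n$ is uniform and $k_n(0)\le\alpha(\kappa+2\sigma)\ell$.

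*The density cannot decay fast enough.* Work on $\Omega_n$, with $n$ large. The set where $w_n<-(\kappa+3\sigma)\ell$ is an initial interval of $[0,L]$, possibly empty. There $(\log k_n)'\le-(\kappa+3\sigma)\ell$, so the integral of $k_n$ over it is at most $\alpha(\kappa+2\sigma)/(\kappa+3\sigma)$. By (S9), the rest of $[0,\sigma]$ contributes at least $\alpha\sigma/2$. Hence some $r_0\in[0,\sigma]$ satisfies

$$k_n(r_0)\ge\alpha/2,\qquad w_n(r_0)\ge-(\kappa+3\sigma)\ell .$$

For $r\ge r_0$, every co-player contributes nonnegatively to $w_n(r)-w_n(r_0)$. Keep only those in a neighborhood of ALLD that shrinks slowly enough to have $\beta_n$-mass $1-o(1)$. For these co-players, uniformly in $r$,

$$\tilde f=-\alpha+o(1),\qquad\tilde q+\varepsilon\tilde r\ge(1-o(1))\varepsilon,\qquad R(r,\tilde r)=1-\alpha r+o(1).$$

By (S4), it follows that

$$w_n(r)-w_n(r_0)\ge\kappa\ell\big[(1-\alpha r_0)^2-(1-\alpha r)^2\big]-o(\ell).$$

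Since $(1-\alpha r_0)^2\ge1-2\sigma$, we get $w_n(r)\ge-\kappa\ell(1-\alpha r)^2-6\sigma\ell$. Thus $(\log k_n)'\ge-\kappa_1\ell$ on $[r_0,L]$. So $\beta_n\in\mathcal G$ on $\Omega_n$, with $k_0=\alpha/2$ and $r_1=\sigma$. This contradicts Lemma S4.

**Step 4: cooperation is nearly complete.** We now know that $Z$ and $\tilde Z$ lie on the right edge almost surely. Since $1-x=(a+r\tilde a)K$, we have $x(Z_n,\tilde Z_n)\to1$ unless $Z=\tilde Z=\mathrm{TFT}$.

To treat this last event, compare with ALLC. The functions $\Pi_\beta$ are uniformly bounded, and they are equicontinuous at ALLC. For each $\sigma>0$, a logit response therefore earns less than $\Pi_\beta(\mathrm{ALLC})-2\sigma$ with probability $O(e^{-\sigma/T})$, uniformly in $\beta$. Consequently,

$$\mathbb E\big[f(\tilde Z_n)\big(1-x(Z_n,\tilde Z_n)\big)\big]=\mathbb E\big[\Pi_{\beta_n}(\mathrm{ALLC})-\Pi_{\beta_n}(Z_n)\big]\le o(1).$$

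Off the event $Z=\tilde Z=\mathrm{TFT}$, the integrand on the left tends to zero. On that event, $f(\tilde Z_n)\to1-\alpha>0$. By bounded convergence, $\mathbb E[1-x(Z_n,\tilde Z_n)]\to0$. Equivalently, $\mathbb E\,\bar x(\mu_n)\to1$. $\square$

## S5. Proof of Theorem 3

Let $T,\varepsilon\to0$ with $\Lambda:=\alpha\varepsilon/T\ge(1+\theta)\ell$. Choose $\xi\in(\alpha,1)$ with $\xi^2(1+\theta)>1$. Write $s=p-\varepsilon$ and $t=q-\varepsilon$. Let $\mathcal S$ be the set of probability densities on $X$ that are bounded by

$$C_*\,\frac\Lambda T\exp\Big(-\xi\Lambda s-\frac{\alpha t}{2T}\Big),\qquad C_*=2e^{12/\alpha+4}.\tag{S10}$$

This set is nonempty, convex, and weakly compact. We show that the logit response maps it into itself. All estimates below are uniform over $\beta\in\mathcal S$.

**Step 1: reciprocal co-players are negligible.** By (S10), $\beta$ concentrates at ALLD, and $\int\tilde q\,d\beta=\varepsilon+O(T)\le2\varepsilon$. Since $r\le s$,

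$$Q:=\int_{\tilde f>0}\frac{\tilde q}{T(1-\tilde r)}\,d\beta\ \le\ C\Lambda^2\int_\alpha^L\frac{e^{-\xi\Lambda s}}{1-s}\,ds\ \le\ C\Lambda^2\Big(e^{-\xi\alpha\Lambda}+e^{-\xi^2\Lambda}\log\frac1\varepsilon\Big).$$

The last inequality comes from splitting the integral at $s=\xi$. Because $\varepsilon\ge T$, we have $\log(1/\varepsilon)\le e^\ell\le e^{\Lambda/(1+\theta)}$. Hence $Q\to0$.

**Step 2: bounds on the payoff.** Put $\Phi=(\Pi_\beta-\Pi_\beta(\varepsilon,\varepsilon))/T$. By (S1), co-players with $\tilde f>0$ contribute at most $Q$ to $\partial_q\Pi_\beta$. Those near ALLD contribute $-\alpha+o(1)$, and all others contribute nonpositively. So $\partial_q\Pi_\beta\le-\alpha/2$ throughout $X$.

On the bottom edge, integrating (S1) gives

$$\Phi=\frac sT\int\frac{\tilde f(\tilde q+\varepsilon\tilde r)}{1-s\tilde r}\,d\beta\ \le\ -(1-o(1))\Lambda s+2Q.$$

Therefore $e^\Phi\le2\exp(-\xi\Lambda s-\alpha t/(2T))$ on $X$.

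For $s\le1/2$, the same integral formula gives $\Phi\ge-12\Lambda s/\alpha$ on the bottom edge. Also $|\partial_q\Pi_\beta|\le4$ when $s,t\le1/2$. Integrating over $s\le1/\Lambda$ and $t\le T$,

$$\int_Xe^\Phi\ge\frac T\Lambda\,e^{-12/\alpha-4}.$$

Together, these bounds show that $\gamma_\beta$ satisfies (S10).

**Step 3: a defecting fixed point.** The map $\beta\mapsto\gamma_\beta$ is weakly continuous. The Schauder–Tychonoff theorem therefore gives $\mu\in\mathcal S$ with $\mu=\gamma_\mu$. This measure concentrates at ALLD, so $\bar x(\mu)\to0$.

For each learning rate, $\gamma_\mu$ is invariant under (1) when the population state is held at $\mu$. By uniqueness of solutions, an infinite population started from $\mu$, independently of its learning rates, remains at $\mu$. $\square$
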